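# Exact Milne Extrapolation Length for Integrate-and-Fire Neurons with Multiple Exponential Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Milne extrapolation length for a sum of finitely many independent Ornstein–Uhlenbeck currents with arbitrary time constants. It is the sum of a convergent series of explicit algebraic terms, whose relative truncation error is bounded uniformly in the number of currents and in their parameters. Similar convergent series give all moments of the limiting distribution of the currents at threshold. For integrate-and-fire neurons whose drift is confining and has three bounded derivatives, this yields the firing rate, with any refractory period, to first order in the fast-synapse limit.

## I. Introduction

A cortical neuron is driven through several types of receptors, each of which filters its input on its own time scale. Mean-field descriptions of networks need the firing rate as a function of these inputs. When the synapses are fast, the leading correction to the white noise rate has order $\epsilon\sim\sqrt{\tau_s/\tau_m}$. It comes from a boundary layer at the threshold, and its coefficient is the Milne extrapolation length.

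For one synaptic current the boundary layer is solved by a half-range expansion, which gives the length $\alpha=-\zeta(1/2)\simeq1.46$ [1–3]. The resulting shifts of threshold and reset underlie the rate formulae of Refs. [4–6]. An integral equation for one current with any time constant is given in Ref. [7], and slow synapses are treated in Ref. [8].

Andrieux and Monnai [9] included a refractory period for one current, and posed the problem for several fast currents. There they found no analytical expression for the Milne length. They estimated it numerically as $\lambda\approx1.4$ and stated that it does not depend on the ratio of the time constants.

Here we solve this problem for any finite number of independent Ornstein–Uhlenbeck currents. If current $k$ has reduced time constant $\tau_k$ and carries a fraction $p_k$ of the noise intensity, then

$$
\lambda=\sum_k p_k\sqrt{\tau_k}+\sum_{j,k}p_jp_k\frac{\big(\sqrt{\tau_j}+\sqrt{\tau_k}-\sqrt{\tau_j+\tau_k}\big)^2}{2\sqrt{\tau_k}}+\cdots .
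$$

Our main result, Theorem 2, gives every term and proves convergence, although the series contains no small parameter. It also gives all joint moments of the currents at threshold, and hence the shift of the reset. Theorem 1 relates these quantities to the firing rate. Theorem 3 gives uniform error bounds and shows that $\lambda$ does depend on the ratio of the time constants.

The method is to replace a fraction $1-w$ of the input by white noise and to expand in $w$. Low-order expansions around white noise are familiar, for neurons [10] and for Gaussian extremes [11]. The difficulty is to reach $w=1$, where the problem loses ellipticity and its boundary condition becomes half-range. We show that the solution continues analytically to the plane cut along $[1,\infty)$ and stays bounded in sectors at the branch point.

Three ideas are borrowed. The skew-adjoint resolvent follows the Stieltjes representation of effective diffusivities [12]. The expansion of the boundary condition resembles that of Craig and Sulem [13]. The identification of a boundary shift with a mean overshoot follows Siegmund [14].

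## II. IF neurons and synaptic inputs

Below threshold the voltage and the $N$ currents obey

$$
\tau_m\dot V=f(V)+g_L^{-1}\sum_kI_k,\qquad \tau_{s_k}\dot I_k=-I_k+\mu_k+\sqrt{D_k}\,\xi_k(t),
$$

with independent unit white noises $\xi_k$. On reaching $V_T$ the neuron fires, and after a time $\tau_r\ge0$ it restarts from $V_R<V_T$. The currents are never reset.

Set

$$
\sigma^2=\frac{\sum_kD_k}{2\tau_m},\qquad p_k=\frac{D_k}{\sum_jD_j}>0,\qquad \tau_{s_k}=\epsilon^2\tau_k\tau_m,\qquad \gamma_k=\frac1{\tau_k}.
$$

Let $v=g_LV$, $\theta=g_LV_T$ and $\eta=g_LV_R$. Let $z_k$ be $I_k-\mu_k$ scaled to unit stationary variance. With time in units of $\tau_m$,

$$
\dot v=F(v)+\frac{\sigma}{\epsilon}J(z),\qquad
\dot z_k=-\frac{\gamma_k}{\epsilon^2}z_k+\frac{\sqrt{2\gamma_k}}{\epsilon}\xi_k,\qquad
J=\sum_k\sqrt{p_k\gamma_k}\,z_k,
\tag{1}
$$

where $F(v)=g_Lf(v/g_L)+\sum_k\mu_k$. We assume:

**(A)** $F$ is $C^3$ on $(-\infty,\theta]$, its first three derivatives are bounded, and $\liminf_{v\to-\infty}F(v)>0$.

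This covers the leaky neuron, the exponential neuron with finite threshold, and the perfect neuron with positive mean input.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of the standard Gaussian measure on $\mathbb R^N$. Define

$$
a_k=\partial_{z_k},\qquad a_k^\dagger=z_k-\partial_{z_k},\qquad \mathcal N=\sum_k\gamma_ka_k^\dagger a_k,\qquad\Lambda=\mathcal N^{1/2}.
$$

The Hermite products $\prod_k\mathrm{He}_{n_k}(z_k)$ are eigenfunctions of $\mathcal N$ with eigenvalues $\sum_k n_k\gamma_k$. Thus $\mathcal N$ has a spectral gap and $\Lambda$ preserves polynomials. We also put

$$
\varphi_k=\sqrt{p_k\tau_k}\,z_k,\qquad\varphi=\sum_k\varphi_k,\qquad\text{so that}\quad\mathcal N\varphi=J,\quad\langle\varphi,J\rangle=1 .
$$

The boundary layer is described by a process $z$ with generator $-\mathcal N$, together with

$$
dX=\big[\beta(X)+\sqrt w\,J(z)\big]dt+\sqrt{2(1-w)}\,dW_0,\qquad0\le w\le1,
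\tag{2}
$$

where $W_0$ is an independent Wiener process. The neuron corresponds to $X=(v-\theta)/(\sigma\epsilon)$ on the time scale $t/\epsilon^2$, with $w=1$ and $\beta(X)=\epsilon F(\theta+\sigma\epsilon X)/\sigma$. For every $w$,

$$
Y=X+\sqrt w\,\varphi(z)\qquad\text{satisfies}\qquad dY=\beta(X)\,dt+\sqrt2\,dW
\tag{3}
$$

with a standard Wiener process $W$.

## III. Stationary firing rate

We first construct the limiting distribution of the currents at threshold and express the rate through it. Constants $C$ may depend on the fixed parameters, but not on $w$, $\epsilon$ or $\tau_r$.

*A moment bound.* Suppose that $-\delta\le\beta(X)\le\delta(1+|X|)$ for $X\le0$. Suppose also that the first passage time $S$ from $X_0\le0$ to $0$ is almost surely finite. Let $M(z)=e^{|z|^2/4}$. We claim that for small $\delta$

$$
\mathbb E\,M(z_S)\le2e^{X_0}M(z_0)+C .
\tag{4}
$$

The generator multiplies $e^XM$ by

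$$
1-w+\beta+\sqrt wJ+\sum_k\gamma_k\big(\tfrac12-\tfrac14z_k^2\big).
$$

This factor is positive only where $|z|^2\le C(1+\delta|X|)$. On that set the drift of $e^XM$ is at most $C(1+|X|)e^{X+C\delta|X|}$, whereas $e^{Y/2}\ge C^{-1}e^{X/2-C\delta|X|}$. For small $\delta$ the drift is therefore at most $C_1e^{Y/2}$ throughout $X\le0$.

By Eq. (3), the drift of $e^{Y/2}$ is at least $e^{Y/2}/8$ when $\delta\le1/4$. Hence $e^XM-8C_1e^{Y/2}$ is a local supermartingale up to $S$. Moreover,

$$
8C_1e^{Y/2}\le\tfrac12e^XM+32C_1^2e^{|\varphi|}/M\le\tfrac12e^XM+C .
$$

The supermartingale is thus at least $\frac12e^XM-C$, and Fatou's lemma gives Eq. (4).

*The threshold distribution.* Take $\beta=0$. Then $S$ is finite, because $Y$ is a Brownian motion and $z_t=o(\sqrt t)$. Let $\Pi^w_L(z)$ be the law of $z_S$ starting from $(X_0,z_0)=(-L,z)$. By the strong Markov property these kernels form a semigroup in $L$.

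Fix $R$ and $\delta'>0$. The Gaussian vector $\big((Y_t-X_0)/\sqrt{2t},\,z_t\big)$ has mean tending to zero and covariance tending to the identity, uniformly in $w$ and $|z_0|\le R$. At some time $t$, the laws of $(X_t,z_t)$ from any two such initial currents are therefore within $\delta'/2$ in total variation. For $L_0$ large, passage from $-L_0$ before that time has probability below $\delta'/4$. So $\Pi^w_{L_0}(z)$ and $\Pi^w_{L_0}(0)$ are within $\delta'$ for $|z|\le R$.

By Eq. (4) and the semigroup property, for all $z$ and $L\ge L_0$ the law $\Pi^w_L(z)$ is within $\delta'+(2M(z)+C)e^{-R^2/4}$ of $\Pi^w_{L_0}(0)$. Consequently

$$
\Pi^w_L(z)\longrightarrow\pi_w\qquad(L\to\infty)
\tag{5}
$$

in total variation, uniformly for $w\in[0,1]$ and bounded $z$. The limit does not depend on $z$. By Eq. (4), $\pi_w(M)\le C$ and polynomial moments converge as well.

*Removing the white noise and the drift.* Fix $L$. Let $w\to1$, let $\beta\to0$ locally uniformly, and let $z_0$ converge. With the same driving noises, the paths of Eq. (2) converge locally uniformly.

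The limiting $X$ is $C^1$, and its one-time densities are locally bounded for $t>0$. By Bulinskaya's lemma [15], such a process almost surely has no time $t>0$ with $X_t=\dot X_t=0$. It therefore crosses $0$ transversally, and $S$ and $z_S$ converge almost surely. Together with Eqs. (4) and (5) this gives

$$
\lim_{w\uparrow1}\pi_w(\psi)=\pi_1(\psi)\qquad\text{for every polynomial }\psi .
\tag{6}
$$

We define the partial and total Milne lengths by

$$
\lambda_k=\pi_1(\varphi_k),\qquad\lambda=\sum_k\lambda_k .
$$

*The mean passage time.* Extend $F$ to a $C^3$ function equal to $1$ for large $v$, and let $u'=-F$. Put

$$
\mathcal Ih(y)=\sigma^{-2}e^{u(y)/\sigma^2}\int_{-\infty}^yh(v)\,e^{-u(v)/\sigma^2}dv,\qquad H(y)=\int_y^\theta\mathcal I1(v)\,dv .
$$

Then $\sigma^2H''+FH'=-1$, and $H$ is the white noise mean passage time. The operator $\mathcal I$ preserves boundedness, since $F$ is bounded below by a positive constant outside a compact set.

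Differentiating the equation and excluding the exponentially growing homogeneous solution gives $H''=-\mathcal I(F'H')$ and $H'''=-\mathcal I(2F'H''+F''H')$. Thus $H'$, $H''$, $H'''$, $FH'$ and $FH''$ are bounded.

The variable $y=v+\sigma\epsilon\varphi(z)$ obeys $dy=F(v)dt+\sigma\sqrt2\,dW$. The drift of $H(y)$ is

$$
-1+[F(v)-F(y)]H'(y)=-1-\sigma\epsilon\varphi\,(F'H')(y)+O(\epsilon^2|z|^2).
$$

We remove the term of order $\epsilon$ with the usual perturbed test functions

$$
H_\pm=H(y)-\sigma\epsilon^3(F'H')(y)\,\mathcal N^{-1}\varphi\pm C_0\epsilon^4|z|^2 .
$$

The second term has drift $\sigma\epsilon\varphi F'H'+O(\epsilon^2(1+|z|^2))$, and the third has drift $\pm2C_0\epsilon^2\sum_k\gamma_k(1-z_k^2)$. For $C_0$ large, the drift of $H_+$ is at most $-1+C\epsilon^2$ and that of $H_-$ is at least $-1-C\epsilon^2$.

Since $H_+$ is bounded below on $v\le\theta$, the passage time $T$ from $\eta$ to $\theta$ has finite mean for small $\epsilon$, provided $\mathbb E|z_0|^2<\infty$. Itô's formula for $|z|^2$ then gives $\mathbb E\int_0^T|z|^2dt<\infty$, which justifies optional stopping for $H_\pm$. If $\mathbb E|z_0|^2$ and $\mathbb E|z_T|^2$ are bounded, we obtain

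$$
\mathbb ET=H(\eta)+\sigma\epsilon\big[H'(\eta)\,\mathbb E\varphi(z_0)-H'(\theta)\,\mathbb E\varphi(z_T)\big]+O(\epsilon^2).
\tag{7}
$$

*Self-consistency.* Because $-\mathcal NM\le C-M$, a refractory period increases $\mathbb EM$ by at most $C$. In Eq. (4) the factor $2e^{X_0}=2e^{-(\theta-\eta)/(\sigma\epsilon)}$ is below $1/2$ for small $\epsilon$. Hence $\mathbb EM$ is uniformly bounded at all spikes and resets if the currents start in equilibrium. The same contraction bounds it under any invariant law of the currents at successive spikes.

Equation (4) also bounds $\mathbb EM$ at the first passage of $X$ through $-L$, for fixed $L$ and small $\epsilon$. Apply the Markov property at that time. Let $\epsilon\to0$, using the pathwise convergence above, and then let $L\to\infty$, using Eq. (5). This gives $\mathbb E\varphi_k(z_T)=\lambda_k+o(1)$ at every spike. The refractory period multiplies this mean by $e^{-\tau_r/\tau_{s_k}}$. Substitution in Eq. (7) proves the following.

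**Theorem 1.** *Assume (A), and fix all parameters except $\epsilon$ and $\tau_r$. Let $\langle T\rangle$ be the mean passage time from reset to threshold, either under an invariant law of the currents at spikes, or in the $n$th interval, $n\ge2$, after a start from reset with equilibrium currents. As $\epsilon\to0$, uniformly in $n$ and $\tau_r\ge0$,*

$$
\langle T\rangle=\tau_m\big[H(\eta^*)-H(\theta^*)+o(\epsilon)\big],
$$

$$
\theta^*=\theta+\sigma\epsilon\lambda,\qquad\eta^*=\eta+\sigma\epsilon\sum_k\lambda_ke^{-\tau_r/\tau_{s_k}} .
\tag{8}
$$

The stationary rate is $\Phi=1/(\tau_r+\langle T\rangle)$. For the leaky neuron, $F=\mu-v$, the expression $H(\eta^*)-H(\theta^*)$ becomes

$$
\sqrt\pi\int_{(\eta^*-\mu)/\sqrt2\sigma}^{(\theta^*-\mu)/\sqrt2\sigma}e^{x^2}(1+\operatorname{erf}x)\,dx .
$$

For $N=1$ this is the formula derived by formal expansion in Ref. [9]. It remains to compute the $\lambda_k$.

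## IV. Milne extrapolation length

Fix a real polynomial $\psi$. We compute $\pi_w(\psi)$ for $w<1$ and then pass to $w=1$. Set $\beta=0$ and

$$
s=\sqrt w,\qquad\kappa=\frac{s}{\sqrt{1-w}},\qquad x=-\frac{X}{\sqrt{1-w}} .
$$

With a prime now denoting $\partial_x$, the backward equation for the mean of $\psi(z_S)$ is

$$
U''-\kappa JU'-\mathcal NU=0\quad(x>0),\qquad U(0,\cdot)=\psi .
\tag{9}
$$

*Weak formulation.* Let $a=\sum_k\sqrt{p_k\gamma_k}\,a_k$. Then $J=a+a^\dagger$, $a\varphi=1$, and $\|ah\|\le\|\Lambda h\|$ by the Cauchy–Schwarz inequality. Define

$$
\mathcal E(g,h)=\int_0^\infty\!\big[\langle g',h'\rangle+\langle\Lambda g,\Lambda h\rangle\big]dx,\qquad
\mathcal B(g,h)=\int_0^\infty\!\big[\langle ag,h'\rangle-\langle g',ah\rangle\big]dx,
$$

and write $|h|_{\mathcal E}^2=\mathcal E(h,h)$. Let $\mathcal V$ consist of the $h\in H^1_{\rm loc}([0,\infty);L^2)$ with $|h|_{\mathcal E}<\infty$. Those with $h(0)=0$ form a Hilbert space $\mathcal V_0$.

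The form $\mathcal B$ is antisymmetric, and $|\mathcal B(g,h)|\le|g|_{\mathcal E}|h|_{\mathcal E}$. Hence $\mathcal B(g,h)=\mathcal E(g,Kh)$ on $\mathcal V_0$ for a skew-adjoint operator $K$ of norm at most one. For complex $\kappa$ we complexify the spaces and extend the forms bilinearly.

The weak form of Eq. (9) is $\mathcal E(g,U)+\kappa\mathcal B(g,U)=0$ for all $g\in\mathcal V_0$. The function $h_\psi=e^{-x\Lambda}\psi$ is $\mathcal E$-orthogonal to $\mathcal V_0$. Define $k_\psi\in\mathcal V_0$ by $\mathcal E(g,k_\psi)=\mathcal B(g,h_\psi)$ for $g\in\mathcal V_0$. The unique solution in $\mathcal V$ is then

$$
U=h_\psi-\kappa(1+\kappa K)^{-1}k_\psi .
\tag{10}
$$

It is holomorphic for $\kappa\notin\pm i[1,\infty)$. If $|\arg\kappa|\le\vartheta<\pi/2$, the inverse has norm at most $1/\cos\vartheta$.

*The value at infinity.* Let $U_0=\langle1,U\rangle$. By the spectral gap, $U-U_0$ is square integrable in $(x,z)$. Projecting Eq. (9) on $1$ and on $\varphi$ gives

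$$
U_0''=\kappa\langle J,U\rangle',\qquad\langle\varphi,U\rangle''-\kappa\langle J\varphi,U\rangle'=\langle J,U\rangle .
$$

Both $U_0'$ and $\langle J,U\rangle$ are square integrable, so $U_0'=\kappa\langle J,U\rangle$. It follows that

$$
U_0+\kappa^2\langle J\varphi,U\rangle-\kappa\langle\varphi,U\rangle'
$$

is a constant, which we call $(1+\kappa^2)U_\infty$. Since $J\varphi=1+a^\dagger\varphi$, this constant differs from $(1+\kappa^2)U_0$ by a square integrable function. Thus $U-U_\infty$ is square integrable.

By the weak equation, the number

$$
Q(\psi)=\mathcal E(g,U)+\kappa\mathcal B(g,U),\qquad g\in\mathcal V,\quad g(0)=\varphi,
\tag{11}
$$

does not depend on $g$. Taking $g$ to be $\varphi$ times a cutoff and integrating by parts gives $Q(\psi)=-\langle\varphi,U\rangle'(0)+\kappa\langle a^\dagger\varphi,\psi\rangle$. Evaluating the constant at $x=0$, we find

$$
U_\infty=\langle1,\psi\rangle+\frac{\kappa}{1+\kappa^2}\,Q(\psi).
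\tag{12}
$$

*Probabilistic meaning.* For real $\kappa\ge0$ we have $U_\infty=\pi_w(\psi)$. To see this, note that $U$ is smooth up to $x=0$ by elliptic regularity. Start the process with $x$ uniform on $[L,L+1]$ and $z$ independent and standard Gaussian. The product of Lebesgue and Gaussian measure is invariant for the free process, so the killed process has density at most one with respect to it.

The stopped local martingale $U(x_{t\wedge S},z_{t\wedge S})$ therefore has mean quadratic variation at most $2t|U|^2_{\mathcal E}$, and it is a martingale. The contribution of $\{S>t\}$ to its mean is bounded by

$$
|U_\infty|\,\mathbb P(S>t)+\|U-U_\infty\|_{L^2}\,\mathbb P(S>t)^{1/2},
$$

which tends to zero. Hence $\int_L^{L+1}U_0\,dx=\mathbb E\psi(z_S)$. Letting $L\to\infty$ proves the claim.

*A bound for large complex $\kappa$.* The main estimate is

$$
|U_\infty|\le C_{\psi,\vartheta}\qquad\text{for }|\kappa|\ge1,\quad|\arg\kappa|\le\vartheta<\pi/2 .
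\tag{13}
$$

Constants solve Eq. (9), so we may assume $\langle1,\psi\rangle=0$. Write $\psi=\psi_\perp+cJ$ with $\langle J,\psi_\perp\rangle=0$. With $\rho=|\kappa|$, extend the two parts on reciprocal scales:

$$
g_\psi=e^{-x/\rho}\psi_\perp+c\,e^{-\rho x}J .
$$

Define $g_\varphi$ in the same way. Direct integration gives $|g_\psi|_{\mathcal E}\le C\rho^{1/2}$ and $|\mathcal B(g_\varphi,g_\psi)|\le C$.

If $g\in\mathcal V_0$ and $h$ is either term of $g_\psi$, then

$$
\mathcal B(g,h)=\int_0^\infty\langle g,Jh'\rangle\,dx=-\int_0^\infty\langle g',Jh\rangle\,dx .
$$

For the first term of $g_\psi$ we use the first expression. Here $J\psi_\perp$ has mean zero, so $|\langle g,J\psi_\perp\rangle|\le C\|\Lambda g\|$. For the second term we use the second expression. In both cases the remaining profile has $L^2$ norm of order $\rho^{-1/2}$, whence

$$
|\mathcal B(g,g_\psi)|\le C\rho^{-1/2}|g|_{\mathcal E}.
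$$

The same bounds hold for $g_\varphi$.

Now $r=U-g_\psi$ lies in $\mathcal V_0$, and the weak equation gives $|(1+\kappa K)r|_{\mathcal E}\le C\rho^{1/2}$. Therefore $|r|_{\mathcal E}\le C\rho^{1/2}/\cos\vartheta$. Choosing $g=g_\varphi$ in Eq. (11), we get

$$
Q(\psi)=\mathcal E(g_\varphi,g_\psi+r)+\kappa\mathcal B(g_\varphi,g_\psi)-\kappa\mathcal B(r,g_\varphi)=O(\rho).
$$

Since $|1+\kappa^2|\ge(1+\rho^2)\cos\vartheta$, Eq. (12) yields Eq. (13).

*Convergence at $w=1$.* We use the transfer theorem of Flajolet and Odlyzko [16]. Let $h$ be holomorphic in $\{|w|<2,\ |\arg(1-w)|<\vartheta'\}$ with $\vartheta'>\pi/2$. If $h=O(|1-w|^d)$ as $w\to1$, its Taylor coefficients are $O(n^{-d-1})$, and likewise with $o$ in place of $O$. The constant in the $O$ statement is at most $C_{d,\vartheta'}\sup|h|/|1-w|^d$.

By linearity we may take $\psi$ even or odd, and set $e=0$ or $1$ accordingly. The reflection $z\to-z$ shows that $U_\infty$ has the same parity in $\kappa$. Since $\kappa^2=w/(1-w)$, the function $A(w)=s^{-e}U_\infty$ is holomorphic on $\mathbb C\setminus[1,\infty)$.

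By Eq. (13), $A$ is bounded near $1$ in every sector $|\arg(1-w)|\le\vartheta'<\pi$. By Eq. (6), it tends to $\pi_1(\psi)$ along the real axis. Montel's theorem gives the same limit in all these sectors. Hence

$$
\frac{A(w)-\pi_1(\psi)}{1-w}=o(|1-w|^{-1}),
$$

and the Taylor coefficients of this quotient tend to zero. They are the partial sums of the Taylor series of $A$ at $w=1$, minus $\pi_1(\psi)$. So that series converges at $w=1$ to $\pi_1(\psi)$.

*The coefficients.* Let

$$
P=\sum_k\sqrt{p_k\tau_k}\,(a_k^\dagger-a_k).
$$

We have $[P,a_k]=[P,a_k^\dagger]=-\sqrt{p_k\tau_k}$. As a formal series in $c$, therefore,

$$
e^{cP}\mathcal Ne^{-cP}=\mathcal N-cJ+c^2 .
$$

If $\chi$ is a Hermite product with $\Lambda\chi=\nu\chi$, this identity shows that

$$
\exp\!\big(-\nu x/\sqrt{1+\kappa^2}\big)\,e^{s\nu P}\chi,\qquad s=\kappa/\sqrt{1+\kappa^2},
$$

solves the differential equation (9) as a formal series in $\kappa$. Its boundary value is $\mathcal T\chi$, where $\mathcal T=\sum_{m\ge0}s^mP^m\Lambda^m/m!$. The formal inverse $\mathcal T^{-1}=\sum_ms^mR_m$ is given by

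$$
R_0=1,\qquad R_m=-\sum_{j=1}^m\frac{P^j\Lambda^j}{j!}R_{m-j}.
\tag{14}
$$

Superposing these solutions with amplitudes $\mathcal T^{-1}\psi$ gives a formal solution with boundary value $\psi$. Each of its coefficients is a constant plus finitely many polynomials times decaying exponentials, so it lies in $\mathcal V$.

By induction and uniqueness at $\kappa=0$, these are the Taylor coefficients of Eq. (10). The derivation of Eq. (12) applies to them order by order. Thus the Taylor series of $U_\infty$ is the constant part, $\langle1,\mathcal T^{-1}\psi\rangle$.

To solve Eq. (14), insert an eigenprojection of $\Lambda$ to the right of each of the $m$ factors $P$. Call the eigenvalues $\nu_1,\dots,\nu_m$, from right to left. The resulting term of $R_m$ has a scalar weight $G_m$, where $G_0=1$ and $G_m=-\sum_{i<m}G_i\,\nu_{i+1}^{m-i}/(m-i)!$. This is the recursion for the Gončarov polynomials evaluated at zero [17], so

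$$
G_m(\nu_1,\dots,\nu_m)=\int_{\nu_1}^0dy_1\int_{\nu_2}^{y_1}dy_2\cdots\int_{\nu_m}^{y_{m-1}}dy_m .
$$

Finally take $\psi=\varphi_k=\sqrt{p_k\tau_k}\,a_k^\dagger1$. A term contributes to $\langle1,R_m\varphi_k\rangle$ only if each creation operator is contracted with a later annihilation operator. A contraction of type $j$ contributes $-p_j\tau_j$, and it adds $\gamma_j$ to the eigenvalue of $\mathcal N$ between its two ends. We have proved the main result.

**Theorem 2.** *Let $N$ be finite, $\tau_k>0$, $p_k>0$ and $\sum_kp_k=1$. For every polynomial $\psi$ and every $w\in[0,1]$, including $w=1$,*

$$
\pi_w(\psi)=\sum_{m\ge0}w^{m/2}\langle1,R_m\psi\rangle ,
$$

*and the series converges. In particular, $\lambda_k=\sum_{n\ge1}c_{n,k}$ and $\lambda=\sum_{n\ge1}c_n$, where $c_n=\sum_kc_{n,k}$ and*

$$
\boxed{\;c_{n,k}=(-1)^n\sum_{\text{labelled pairings}}\Big(\prod_{\text{pairs}}p_j\tau_j\Big)\,G_{2n-1}(\nu_1,\dots,\nu_{2n-1}).\;}
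\tag{15}
$$

*The sum runs over all partitions of $\{1,\dots,2n\}$ into pairs. Each pair carries a label $j\in\{1,\dots,N\}$, and the pair containing $1$ has label $k$. The number $\nu_i$ is the square root of the sum of $1/\tau_j$ over the pairs $\{l,l'\}$ with $l\le i<l'$.*

Since $\pi_w(M)<\infty$, these moments determine the whole threshold distribution. The first two terms of Eq. (15) are

$$
c_{1,k}=p_k\sqrt{\tau_k},\qquad
c_{2,k}=\frac{p_k}{2\sqrt{\tau_k}}\sum_jp_j\big(\sqrt{\tau_j}+\sqrt{\tau_k}-\sqrt{\tau_j+\tau_k}\big)^2 .
\tag{16}
$$

Every term is homogeneous of degree $1/2$ in the time constants. For one input, therefore, $\lambda=\alpha\sqrt\tau$ with

$$
\alpha=1+(3-2\sqrt2)+\Big(\tfrac{45}2-22\sqrt2+\tfrac{27}2\sqrt3-6\sqrt6\Big)+\cdots=1+0.172+0.073+\cdots .
$$

This is the constant evaluated as $-\zeta(1/2)$ in Refs. [1,2]. Our proofs do not use that evaluation.

## V. Uniform error bounds

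We now estimate $\lambda(w)=\sqrt w\,\pi_w(\varphi)=\sum_nc_nw^n$, whose value at $w=1$ is $\lambda$. The resulting bounds do not depend on $N$, $p_k$ or $\tau_k$, except through $c_1=\sum_kp_k\sqrt{\tau_k}$.

*Stieltjes representation.* Take $g=h_\varphi$ in Eq. (11), and note that $|h_\varphi|^2_{\mathcal E}=\langle\varphi,\Lambda\varphi\rangle=c_1$. Equation (10) and antisymmetry give

$$
Q(\varphi)=c_1+\kappa^2\,\mathcal E\big(k_\varphi,(1-\kappa^2K^2)^{-1}k_\varphi\big).
$$

Let $\varpi$ be the spectral measure of $1+K^2$ in the vector $k_\varphi$, and let $b=\sqrt{1-w}$. By Eq. (12),

$$
\lambda(w)=wb\,c_1+w^2\int_0^1\frac{b}{1-wq}\,\varpi(dq).
\tag{17}
$$

The mass of $\varpi$ is $|k_\varphi|^2_{\mathcal E}\le c_1$. Comparing coefficients of $w^2$ shows that it equals $c_2+c_1/2$, which is at least $c_1/2$ by Eq. (16).

*The expected maximum.* Let $X^w$ be the process (2) with $\beta=0$, $X_0=0$ and stationary $z$. Let $t_\omega$ be an independent exponential time of rate $\omega^2$. We claim that

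$$
\mathbb E\max_{t\le t_\omega}X^w_t=\omega^{-1}-\lambda(w)+o(1)\qquad(\omega\downarrow0).
\tag{18}
$$

Let $S_L$ be the passage time at level $L$, and let $Z_L=\sqrt w\,\varphi(z_{S_L})$. The left side of Eq. (18) is $\int_0^\infty\mathbb Ee^{-\omega^2S_L}dL$.

Up to time $S_L$, the martingale $e^{\omega Y_t-\omega^2t}$ is dominated by $e^{\omega L}\sup_te^{\omega|\varphi(z_t)|-\omega^2t}$. This variable is integrable, as one sees by summing over unit time intervals. Optional stopping gives

$$
\mathbb Ee^{-\omega^2S_L+\omega Z_L}=e^{-\omega L}(1+O(\omega^2))
$$

uniformly in $L$. With $L=l/\omega$, the left side of Eq. (18) is therefore

$$
\omega^{-1}+O(\omega)-\int_0^\infty\mathbb E\Big[e^{-\omega^2S_L}\,\frac{e^{\omega Z_L}-1}{\omega}\Big]dl .
$$

The $Z_L$ have uniformly Gaussian tails by Eq. (4). Hence $\mathbb Ee^{-\omega^2S_L}\to e^{-l}$, and two applications of the Cauchy–Schwarz inequality bound the integrand by $Ce^{-l/4}$.

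For fixed $L_0$ the differences $S_L-S_{L-L_0}$ are tight, so as $\omega\to0$ we may replace $S_L$ by $S_{L-L_0}$ in the integrand. By Eqs. (4) and (5), the conditional mean of $Z_L$ at time $S_{L-L_0}$ tends to $\lambda(w)$ in $L^1$ as $L_0\to\infty$, uniformly in $L\ge L_0$. The integrand thus tends to $e^{-l}\lambda(w)$, which proves Eq. (18).

*Comparison.* Let $\Gamma_t(\tau)=\tau(1-e^{-t/\tau})$. The process $X^w$ has stationary increments, with

$$
\operatorname{Var}X^w_t=2t-2w\sum_kp_k\Gamma_t(\tau_k).
$$

It therefore has the law of $X^1_t+b[\varphi(\tilde z_t)-\varphi(\tilde z_0)]$, where $\tilde z$ is an independent stationary copy of $z$. The expected maximum of this sum is an even convex function of $b$. By Eq. (18), $\lambda(1-b^2)$ is concave and nonincreasing on $0\le b\le1$. It vanishes at $b=1$, so

$$
(1-b)\lambda\le\lambda(1-b^2)\le\lambda .
\tag{19}
$$

Letting $b\to1$ gives $\lambda\le2c_1$. Taking $w=3/4$ in Eq. (17) gives $\lambda\ge\frac{33}{64}c_1$.

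Next, $\Gamma_t$ is concave in $\tau$ and convex in $1/\tau$. By Jensen's inequality, $\sum_kp_k\Gamma_t(\tau_k)$ lies between the values of $\Gamma_t$ at the harmonic and arithmetic means of the $\tau_k$. The Sudakov–Fernique inequality [15] states that, for continuous centered Gaussian processes, larger increment variances give a larger expected maximum. By Eq. (18), $\lambda$ lies between the single-input lengths for these two means.

*Decay of the coefficients.* For $|\arg b|\le\vartheta<\pi/2$ we have $|1-wq|\ge(1-q+|b|^2q)\cos\vartheta$. For $|b|\le2$, the integral

$$
\int_0^1\frac{|b|}{1-q+|b|^2q}\,\varpi(dq)
$$

is at most an absolute constant times $c_1$. For $|b|\le1/2$ this follows from Eqs. (17) and (19) at the real point $w=1-|b|^2$. For larger $|b|$ it follows from the bound on the mass. Thus $h(b)=\lambda-\lambda(1-b^2)$ satisfies $|h|\le C_\vartheta c_1$ in this sector. By Eq. (19) it also satisfies $|h(b)|\le2c_1b$ on $(0,1]$.

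On $\{|b|<1,\ 0<\arg b<\vartheta\}$ consider

$$
\log|h(b)|-\Big(1-\frac{\arg b}{\vartheta}\Big)\log|b| .
$$

This function is subharmonic, is at most $\log(C_\vartheta c_1)$ on the boundary away from $0$, and grows at most logarithmically at $0$. The Phragmén–Lindelöf principle and reflection give

$$
|h(b)|\le C_\vartheta c_1|b|^{1-|\arg b|/\vartheta}.
$$

Take $\vartheta$ close to $\pi/2$, and restrict $|\arg b|$ to be less than an angle just above $\pi/4$. Then $|h|\le C_dc_1|1-w|^d$ for any prescribed $0<d<1/4$, on a domain to which the transfer theorem applies. Hence $|c_n|\le C_dc_1n^{-1-d}$.

*Resummation.* The same coefficients give a faster approximation. With $y=(1-b)/(1+b)$, the kernel in Eq. (17) is a Poisson kernel:

$$
\frac b{1-wq}=1+2\sum_{j\ge1}y^j\cos\big(j\arccos(2q-1)\big).
$$

Let $m_j$ be the integral of the $j$th cosine against $\varpi$, for $j\ge0$. Then $|m_j|\le c_1$. The cosine is a polynomial of degree $j$ in $q$, so by Eq. (17) $m_j$ is a universal rational combination of $c_1,\dots,c_{j+2}$. Define

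$$
\lambda^{[n]}=wb\,c_1+w^2\Big(m_0+2\sum_{j=1}^nm_jy^j\Big),\qquad b=\frac{\ln n}n,\quad w=1-b^2 .
$$

Since $y\le e^{-2b}$, Eq. (19) and a geometric sum give $|\lambda-\lambda^{[n]}|\le c_1(2b+e^{-2nb}/b)$. We collect these estimates.

**Theorem 3.** *Under the assumptions of Theorem 2,*

$$
\tfrac12c_1\le\lambda\le2c_1,\qquad
\alpha\Big(\sum_k\frac{p_k}{\tau_k}\Big)^{-1/2}\le\lambda\le\alpha\Big(\sum_kp_k\tau_k\Big)^{1/2}.
\tag{20}
$$

*For every $0<d<1/4$ there is a constant $C_d$, depending only on $d$, such that $|c_n|\le C_d\,c_1n^{-1-d}$. In particular, the series for $\lambda$ converges absolutely. For $n\ge3$,*

$$
|\lambda-\lambda^{[n]}|\le3c_1\frac{\ln n}{n}.
$$

The two means in Eq. (20) agree to first order near $\tau_1=\dots=\tau_N=1$. At that point, therefore, $\partial\lambda/\partial\tau_k=\alpha p_k/2>0$. In the normalization of Ref. [9], $\tau_1=1$ and $\tau_2$ is the ratio of the two time constants. The independence of this ratio stated there thus fails even for nearly equal time constants. Moreover, $\lambda\ge\frac12p_2\sqrt{\tau_2}$ is unbounded as the ratio grows.

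## VI. Conclusions

We have solved the threshold boundary layer for any finite number of independent Ornstein–Uhlenbeck currents. The Milne length and all moments of the currents at threshold are sums of convergent series with explicit algebraic terms. Under assumption (A), Eqs. (8) and (15) give the first-order firing rate with no fitted constant.

To this order, a mixture of inputs shifts the threshold as a single input with reduced time constant $(\lambda/\alpha)^2$ would. This effective time constant lies between the harmonic and arithmetic means of the $\tau_k$. The reset retains more information, because each partial length $\lambda_k$ decays at its own rate during the refractory period.

The remainder $o(\epsilon)$ in Theorem 1 is proved for fixed ratios of the time constants, and synapses with a finite rise time are not covered. The first coefficients suggest that every $c_n$ is positive and that the sharp form of the first bound in Eq. (20) is $c_1\le\lambda\le\alpha c_1$. We have not proved either statement.
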